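\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumitem,framed}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\boxdef}[1]{\begin{framed}\begin{definition}\normalfont #1\end{definition}\end{framed}}
\newcommand{\boxthm}[1]{\begin{framed}\begin{theorem}\normalfont #1\end{theorem}\end{framed}}
\newcommand{\boxlem}[1]{\begin{framed}\begin{lemma}\normalfont #1\end{lemma}\end{framed}}
\newcommand{\boxprop}[1]{\begin{framed}\begin{prop}\normalfont #1\end{prop}\end{framed}}
\newcommand{\boxcor}[1]{\begin{framed}\begin{corollary}\normalfont #1\end{corollary}\end{framed}}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
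\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Bphi}{\boldsymbol{\phi}}
\newcommand{\Bzeta}{\boldsymbol{\zeta}}
\newcommand{\spw}{^{\langle p-1\rangle}}

\title{A Sharp Threshold for the Predictability of\\ Non-Stationary Cultural Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the trial-offer model of a cultural market, a user tries an item with probability proportional to its visibility
times the $r$-th power of its past sales. When the population and the ranking are fixed, and purchase probabilities
depend only on the item, every exponent $r<1$ is known to give predictable market shares.
We determine what remains of this guarantee when the population and the ranking change over time.
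We allow any schedule of changes that is fixed in advance. We assume that purchase probabilities are bounded away from zero,
and that for each item they vary across users by at most a factor $K$.
We find an explicit number $r^*(K)\in(1/2,1)$ such that market shares are predictable under every such schedule
if and only if $r\le r^*(K)$. Numerically, $r^*(1)\approx 0.6713$.

Below the threshold, the worst-case expected distance between two independent runs with $n$ items and $T$ users is
$(n/T)^{\gamma+o(1)}$ as $n$ and $T/n$ grow. The exponent $\gamma$ is explicit, and it stays bounded away from zero
as $r$ rises to the threshold. Above the threshold, there is a schedule on a finite catalogue, of size depending on $r$ and $K$,
under which two runs are a constant expected distance apart at arbitrarily late times.
For $K=1$ this schedule changes nothing except visibilities.
The upper bound comes from a distance between markets that no user can increase to first order.
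The lower bound uses P\'olya's theorem on positive polynomials to turn the failure of all such distances into a schedule that amplifies chance.
\end{abstract}

\section{Introduction}

Online catalogues display how often each item has been bought, played or downloaded, and users respond to these counts.
A producer deciding what to fund, a platform evaluating a ranking, and a regulator asking whether success reflects merit
all face the same question: if the market were run a second time, would the same items succeed?
The \textsc{MusicLab} experiment~\cite{SDW} ran one market in several separate worlds,
and found that social influence made the worlds disagree.

Theory has offered a remedy. In the trial-offer (T-O) model~\cite{Krumme,Maldonado}, a user first tries an item and then decides whether to buy it.
The chance of trying an item is proportional to its visibility times the $r$-th power of its past sales.
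Maldonado et al.~\cite{Maldonado} proved that with identical users and a static ranking,
market shares converge to a deterministic limit for every $r<1$.
Zhu, Cheung and Xie~\cite{ZCX} extended this to personalised markets in which the user types share an exponent,
and share either their purchase probabilities or their visibilities.
Their proof identifies the market with stochastic mirror descent on a convex function.
They left convergence rates and general heterogeneous markets open, and examined changing rankings by simulation.

These theorems suggest that any sublinear popularity signal is safe. However, they assume that the environment never changes.
In practice audiences shift, new items are released, and promotions begin and end.
Such a market need not have an equilibrium to approach, or a fixed objective to optimise.
The \textsc{MusicLab} question still makes sense for it, since two worlds can be given the same flow of users and the same calendar of promotions.
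This paper determines the exponents for which the two worlds must agree.

\subsection*{Our contributions}

We let the distribution of the $t$-th user depend arbitrarily on $t$, provided that it does not react to sales.
Visibilities are unrestricted, and so is the number of user types.
Purchase probabilities are bounded away from zero, and for each item they vary across users by at most a factor $K$.

Our main result is an exact threshold (Theorem~\ref{thm:threshold}). All such markets with feedback exponents at most $r$ are predictable if and only if
\[
r\le r^*(K)=\max_{0<\theta<1}\frac{1-\theta}{\nu_K(\theta)},
\qquad\text{where}\qquad
\nu_K(\theta)=1+\sup_{x\in\rr}\frac{\sinh^2\!\big((1-2\theta)x+\frac{\theta}{2}\log K\big)}{\cosh^2 x}.
\]
For $K=1$, stationary markets are predictable for all $r<1$~\cite{ZCX}, whereas $r^*(1)\approx0.6713$.
Between these two values, a platform can destroy predictability merely by following a preset, randomised calendar of visibilities.

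Below the threshold we give a finite-time guarantee, which depends on the size of the market only through the number of users per item
(Theorem~\ref{thm:upper}). It also bounds the effect of fake purchases (Corollary~\ref{cor:fake}).
We then show that its exponent is optimal (Theorem~\ref{thm:rate}).
For $K=1$ the exponent is $1/2$ when $r\le1/2$, it is $1/4$ at $r=2/3$, and it is still about $0.21$ just below the threshold.
Thus the worst-case rate does not fade gradually. It is lost in a jump.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results.
Section~\ref{sec:analysis} presents the key lemmas and explains how they fit together. All proofs are in the appendices.

\subsection*{Related work}

The closest results are the convergence theorems of~\cite{Maldonado,ZCX} described above.
Zhu, Cheung and Xie~\cite{ZCX2} later added creators and several ranking rules that react to the market.
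Their analysis again uses a fixed potential function, and it does not cover arbitrary changes in the environment.

A T-O market is a nonlinear P\'olya urn. For urns that interact along a finite graph at constant rates,
Bena\"im et al.~\cite{BBCL} proved convergence to a deterministic limit for all exponents below $1$.
For a related model on infinite graphs of bounded degree, Couzini\'e and Hirsch~\cite{CH} treated exponents below $1/2$,
and Qin~\cite{Qin} treated all exponents below $1$.
Qin compares two trajectories by a logarithmic-norm estimate after a power change of coordinates.
Our upper bound is of the same general kind, but uses $\ell^p$ norms with finite $p$, which gives estimates that are uniform over schedules.
Sidorova~\cite{Sidorova} studied urns in which the number of balls added depends on time.
In our model it is the choice probabilities that depend on time.

The constant $\nu_K$ is a weighted numerical radius of the centring operator $u\mapsto u-\E u$ on $L^p$.
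The norm of that operator, which is a different constant, was found by Franchetti~\cite{Franchetti};
see also~\cite{Pinelis,SS}. The reduction to two-point distributions that we use is standard in that literature.
Our lower bound borrows an idea from catalytic majorisation~\cite{Klimesh,Turgut}, where inequalities between all power sums
imply that one state can be converted into another with the help of an auxiliary state.

\section{Model: The Trial-Offer Market with Changing Users and Rankings}\label{sec:model}

\subsection{Stochastic T-O Market under a Schedule}

There are $n$ items. A user is described by a \emph{profile} $(v,q,\rho)$, which consists of visibilities
$v\in\rr_{\ge0}^n\setminus\{0\}$, purchase probabilities $q\in(0,1]^n$, and a feedback exponent $\rho\ge0$.
A \emph{schedule} is a sequence $\mathcal D_1,\mathcal D_2,\dots$ of distributions over profiles, fixed before the market opens.

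Let $d_j^t$ be the count of item $j$ at time $t$, with $d_j^0=1$, and let $\phi_j^t=d_j^t/\sum_k d_k^t$ be its market share.
At time $t$ a profile is drawn from $\mathcal D_t$, independently of the past. If the current counts are $\bd$, this user tries item $j$ with probability
\[
\pi_j(\bd)=\frac{v_j d_j^{\rho}}{\sum_k v_k d_k^{\rho}},
\]
and then buys it with probability $q_j$. A purchase adds one to $d_j$. The probability that item $j$ is bought at time $t$ is therefore
\[
y_j(t,\bd)=\E_{\mathcal D_t}\big[q_j\pi_j(\bd)\big].
\]
Throughout the paper, $r\in(0,1)$, $K\ge1$ and $q_0\in(0,1]$ are fixed.

\boxdef{\label{def:allowed}
A schedule is \emph{allowed} if there are baseline qualities $\bar q_1,\dots,\bar q_n\in[q_0,1]$ such that every profile it uses satisfies
$\rho\le r$ and $\bar q_j/K\le q_j\le\bar q_j$ for all $j$.}

\subsection{Unpredictability Measure}

As in~\cite{SDW}, we measure unpredictability by comparing worlds.

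\boxdef{
Let $\Bphi^T$ and $\Bphi'^T$ be the market shares at time $T$ in two independent runs of a schedule.
Its \emph{unpredictability} is $U_T=\E\|\Bphi^T-\Bphi'^T\|_1$. The schedule is \emph{predictable} if $U_T\to0$.
We write $U^*(n,T)$ for the supremum of $U_T$ over allowed schedules on $n$ items.}

A forecaster who knows the whole schedule can achieve expected $\ell^1$ error at most $U_T$ by announcing $\E\Bphi^T$.
By the triangle inequality, no forecast made before the market opens has expected error below $U_T/2$.

\subsection{Comparison with the Stationary Model}

The model of~\cite{ZCX} is the case where $\mathcal D_t$ has finite support and does not depend on $t$.
Their class of markets with common purchase probabilities corresponds to $K=1$.
A schedule can also describe a drifting population, an arbitrary fixed order of individual users, random rankings, and quality rankings for changing tastes.
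An item with a release date simply has zero visibility until then.
Rankings that react to sales, such as popularity ranking, are excluded.
Some such exclusion is necessary, since a platform that shows only the first item sold is unpredictable for every exponent.

\section{Results}\label{sec:results}

\subsection{The critical feedback exponent}

For $0<\theta<1$, define
\begin{equation}\label{eq:nu}
\nu_K(\theta)=1+\sup_{x\in\rr}\frac{\sinh^2\!\big((1-2\theta)x+\frac{\theta}{2}\log K\big)}{\cosh^2 x}.
\end{equation}
Call $\theta$ \emph{admissible} if $r\,\nu_K(\theta)\le1-\theta$, and \emph{strictly admissible} if this inequality is strict. Let
\[
r^*(K)=\sup_{0<\theta<1}\frac{1-\theta}{\nu_K(\theta)},
\qquad
\gamma(r,K)=\max\{\theta\in(0,\tfrac12]:\theta\text{ is admissible}\}\quad\text{for } r\le r^*(K).
\]
The following lemma, proved in Appendix~\ref{app:threshold}, shows in particular that $\gamma$ is well defined.

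\boxlem{\label{lem:nu}
(i) The function $\nu_K$ is finite and convex, so the admissible $\theta$ form an interval.

\noindent (ii) The supremum defining $r^*(K)$ is attained at some $\theta^*\in(0,\frac12)$.
Moreover $\frac12<r^*(K)<1$, and $r^*(K)\to\frac12$ as $K\to\infty$.

\noindent (iii) We have $r^*(1)>\frac23$, $\gamma(\frac23,1)=\frac14$, and $\gamma(r,1)=\frac12$ for $r\le\frac12$.}

For $K=1$, numerical evaluation gives $r^*\approx0.6713$ and $\theta^*\approx0.21$. No proof uses these decimal values.

\boxthm{[Sharp threshold.]\label{thm:threshold}

\noindent (i) If $r\le r^*(K)$, then every allowed schedule is predictable. In fact $U^*(n,T)\to0$ as $T\to\infty$, for every $n$.

\noindent (ii) If $r>r^*(K)$, then for some $n=n(r,K)$ there is an allowed schedule on $n$ items with $\limsup_{T\to\infty}U_T>0$.
In this schedule every user has exponent $r$, sees at most two items, and has purchase probabilities in $[1/K,1]$.
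For the same $n$, $\liminf_{T\to\infty}U^*(n,T)>0$.}

When $K=1$, every user in part (ii) buys whatever they try. The users are then identical, apart from the visibilities shown to them.

\subsection{Finite-time guarantees}

\boxthm{\label{thm:upper}
Let $\theta\in(0,\frac12)$ be admissible. There is a constant $C=C(r,K,q_0,\theta)$ such that for all $n,T\ge1$,
\[
U^*(n,T)\le
\begin{cases}
C\,(n/T)^{\theta} & \text{if $\theta$ is strictly admissible},\\
C\,n\,T^{-\theta} & \text{otherwise}.
\end{cases}
\]}

Taking $\theta=\theta^*$ gives Theorem~\ref{thm:threshold}(i).
For $r<r^*(K)$, a bounded number of users per item therefore suffices for any given accuracy.
This holds however large the catalogue is, and however small the visibilities or shares of individual items are.
The same proof controls manipulation, even by a manipulator who does react to sales.

\boxcor{\label{cor:fake}
Let $\theta\in(0,\frac12)$ be strictly admissible, and run an allowed schedule twice.
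Suppose that a manipulator who observes the past adds at most $F$ fake purchases to the second run, at times and on items of its choice. Then
\[
\E\|\Bphi^T-\Bphi'^T\|_1\le C\Big(\frac{n+F}{T}\Big)^{\theta},\qquad C=C(r,K,q_0,\theta).
\]}

Both statements are proved in Appendix~\ref{app:upper}.

\subsection{The optimal rate}

\boxthm{\label{thm:rate}
Let $r<r^*(K)$, $\gamma=\gamma(r,K)$ and $\epsilon>0$. There are positive constants $c,C,n_0$, depending on $r,K,q_0,\epsilon$, such that
\[
c\Big(\frac nT\Big)^{\gamma+\epsilon}\le U^*(n,T)\le C\Big(\frac nT\Big)^{\gamma-\epsilon}
\qquad\text{whenever $n\ge n_0$ and $T\ge Cn$}.
\]}

The lower bounds in Theorems~\ref{thm:threshold} and~\ref{thm:rate} are proved in Appendices~\ref{app:amplifier} and~\ref{app:lower}.

\paragraph{A Remark.}
In a homogeneous market with a static ranking, the mean-field dynamic forgets its initial state at rate $T^{-(1-r)}$;
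compare the proof of~\cite[Theorem~5.3]{Maldonado}. That exponent tends to zero as $r$ rises to the stationary threshold $1$.
In contrast, $\gamma(r,K)\ge\theta^*>0$ for all $r\le r^*(K)$.
Changing visibilities also have a cost before the threshold is reached. For $K=1$ and $r=2/3$, the worst-case exponent is $1/4$ rather than $1/3$.

\section{Analysis}\label{sec:analysis}

Both directions rest on one inequality. We write $p=1/\theta$ and $u\spw=\operatorname{sgn}(u)|u|^{p-1}$.

\boxlem{\label{lem:centring}
Let $p>1$. For every probability vector $\pi$, all $\kappa_j\in[1/K,1]$, and all real $u_j$ with mean $\bar u=\sum_j\pi_ju_j$,
\begin{equation}\label{eq:centring}
\sum_j\kappa_j\pi_j\,u_j\spw(u_j-\bar u)\le\nu_K(1/p)\sum_j\kappa_j\pi_j|u_j|^p.
\end{equation}
The constant is optimal already for two values of opposite signs. That is,
\begin{equation}\label{eq:twopoint}
\nu_K(1/p)=\sup\frac{\alpha(1-\alpha)(a+b)(\kappa_1a^{p-1}+\kappa_2b^{p-1})}{\alpha\kappa_1a^p+(1-\alpha)\kappa_2b^p},
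\end{equation}
where the supremum is over $a,b>0$, $\alpha\in(0,1)$ and $\kappa_1,\kappa_2\in[1/K,1]$.}

For example, when $K=1$ and $p=4$, the inequality with constant $9/8$ follows by averaging the identity
$u^4+8\bar uu^3-64\bar u^3(u-\bar u)=(u^2+4\bar uu-8\bar u^2)^2$. This case alone covers all $r\le2/3$.

\subsection{A Non-Expanding Distance between Worlds}

Since there is no fixed equilibrium to compare with, we compare the two worlds directly, through
\[
\sum_j\frac{|d_j'^{\,\theta}-d_j^{\theta}|^p}{\bar q_j}.
\]
This quantity does not involve the visibilities, so the same one can be used for every user.
If the two counts of item $j$ differ by a small relative amount $u_j$, it is approximately a constant times $\sum_jd_j|u_j|^p/\bar q_j$.
New purchases dilute the relative errors, while social influence adds a term proportional to $\rho(u_j-\bar u)$.
Lemma~\ref{lem:centring} shows that dilution is at least as strong when $\theta$ is admissible.
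In the coordinates $d_j^\theta$ the quantity is the $p$-th power of a norm, so this local fact can be integrated along a segment.
The left side of \eqref{eq:dissipation} below is the first-order expected change of the quantity.

\boxlem{\label{lem:dissipation}
Let $\theta\in(0,\frac12)$ be admissible, and put $\varepsilon=1-\theta-r\nu_K(\theta)\ge0$. For positive vectors $\bd,\bd'$, let
\[
\xi_j=d_j^\theta,\qquad \xi_j'=d_j'^{\,\theta},\qquad \Delta_j=\xi'_j-\xi_j,\qquad z_j=|\Delta_j|/\xi_j,\qquad z_j'=|\Delta_j|/\xi_j'.
\]
For any allowed schedule and any $t$, the probabilities $y_j=y_j(t,\bd)$ and $y_j'=y_j(t,\bd')$ satisfy
\begin{equation}\label{eq:dissipation}
\sum_j\frac{\Delta_j\spw}{\bar q_j}\big(y_j'\xi_j'^{\,1-p}-y_j\xi_j^{1-p}\big)
\le-\frac{\varepsilon}{4^{p+1}K}\sum_j\big(y_j\,\omega(z_j)+y_j'\,\omega(z_j')\big),
\end{equation}
where $\omega(z)=\min\{z^p,z^{p-1}\}$.}

When $\varepsilon>0$, the right side absorbs most of the sampling noise.
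What is left adds up to a constant per item over the entire life of the market. This gives the rate $(n/T)^\theta$.

\subsection{Amplifying Chance by Scheduling}\label{sec:plans}

For the lower bounds, items come in pairs $j^+,j^-$ that the schedule treats symmetrically, so that any lead of one over the other is due to chance.
A \emph{plan} gives each pair a \emph{mass} $x_j(t)>0$ in continuous time. It runs the following operations one at a time, leaving all other masses unchanged.
\begin{itemize}[leftmargin=*]
\item A \emph{contest} between distinct pairs $j$ and $k$ has parameters $\alpha\in(0,1)$ and $q_1,q_2\in[1/K,1]$.
During it, $\dot x_j=q_1\alpha$ and $\dot x_k=q_2(1-\alpha)$.
\item During a \emph{top-up} of pair $j$, $\dot x_j=1$.
\end{itemize}
We turn a plan into an allowed schedule by sending two users per unit of time. Each has exponent $r$ and draws a fair sign $s$.
In a contest, the user sees only $j^s$ and $k^{-s}$, with visibilities $\alpha x_j(t)^{-r}$ and $(1-\alpha)x_k(t)^{-r}$, and purchase probabilities $q_1$ and $q_2$.
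In a top-up, the user sees only $j^s$. All other purchase probabilities, and all baselines, equal $1$.

With $t$ measured in plan time, the mean-field equation of this schedule is $\dot\bd=2\by(t,\bd)$. It has the solution $d_{j^+}=d_{j^-}=x_j$.
Perturb this solution to $d_{j^s}=x_j+s\delta_{j^s}$. To first order, a top-up changes no $\delta$, while a contest gives
\begin{equation}\label{eq:linear}
\frac{\dot\delta_{j^s}}{q_1}=\frac{\dot\delta_{k^{-s}}}{q_2}=r\alpha(1-\alpha)\Big(\frac{\delta_{j^s}}{x_j}+\frac{\delta_{k^{-s}}}{x_k}\Big).
\end{equation}
All coefficients of this linear system are non-negative.
For solutions with $\delta_{j^+}=\delta_{j^-}=\delta_j$ for all $j$, we call $\delta_j$ the \emph{lead} of pair $j$ and $u_j=\delta_j/x_j$ its \emph{level}.
Then \eqref{eq:linear} becomes
\begin{equation}\label{eq:lead}
\dot\delta_j=r(1-\alpha)(u_j+u_k)\,\dot x_j,\qquad \dot\delta_k=r\alpha(u_j+u_k)\,\dot x_k.
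\end{equation}

\boxdef{
An \emph{amplifier with exponent $\chi$} is a finite plan with two distinguished pairs: an input of initial mass $1$, and an output of final mass $\Lambda>1$.
If the input starts with lead at least $1$ and all other leads start non-negative, then under \eqref{eq:lead} the output must end with lead at least $\Lambda^\chi$.}

\boxprop{\label{prop:amplifier}
(a) If $r>r^*(K)$, there is an amplifier with some exponent $\chi>1$.

\noindent (b) If $r<r^*(K)$ and $\frac12<\chi<1-\gamma(r,K)$, there is an amplifier with exponent $\chi$.}

If $1/p$ is not admissible, then by \eqref{eq:twopoint} some contest increases $\sum_jx_ju_j^p$.
The difficulty is that different values of $p$ need different contests, and each contest uses up pairs at particular levels.
We need a combination of contests that replaces everything it uses.
We record the mass at each level as a coefficient of a Laurent polynomial, whose values are then the power sums.
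The next lemma converts information about these values into information about all the coefficients.

\boxlem{\label{lem:combine}
Let $G_1,\dots,G_m$ be real Laurent polynomials with $\max_iG_i(z)>0$ for every $z>0$.
Then there are Laurent polynomials $W_i$ with non-negative coefficients, not all zero, such that $\sum_iW_iG_i$ has non-negative coefficients.}

Finally, we run the amplifier repeatedly at growing scales, reusing old items once their counts have become negligible.
This gives a plan on finitely many items that is periodic in $\log t$. Ordinary sampling noise supplies the initial lead.

\section{Conclusion}

In a changing environment, a sublinear popularity signal does not by itself make a cultural market predictable.
For schedules fixed in advance, with purchase probabilities as in Definition~\ref{def:allowed}, the exact condition is $r\le r^*(K)$.
Below this value, the worst-case error decays as a power of the number of users per item, with exponent $\gamma(r,K)$.
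In particular, a square-root signal is safe for every finite $K$, and the exponent $2/3$ is safe when $K=1$.

The amplifying schedules are worst-case constructions, and we have not tried to keep their catalogues small.
It remains open how the threshold depends on a given small number of items,
how slowly the environment must change for the stationary threshold to apply,
and which rankings that react to sales admit similar guarantees.

\appendix

\section{Properties of the Threshold}\label{app:threshold}

\subsection{Proof of Lemma~\ref{lem:centring}}

We first prove \eqref{eq:twopoint}. For $A,B>0$, the Cauchy--Schwarz inequality gives
\[
\max_{0<\alpha<1}\frac{\alpha(1-\alpha)}{\alpha A+(1-\alpha)B}=\frac1{(\sqrt A+\sqrt B)^2}.
\]
Write $a/b=e^{2w}$ and $\kappa_1/\kappa_2=e^{2k}$, so that $|k|\le\frac12\log K$, and put $x=(pw+k)/2$.
After maximising over $\alpha$, the ratio in \eqref{eq:twopoint} equals
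\[
\frac{\cosh w\,\cosh(2x-w)}{\cosh^2x}=1+\frac{\sinh^2(x-w)}{\cosh^2x},
\qquad\text{where } x-w=(1-2\theta)x+\theta k.
\]
The supremum over $x\in\rr$ is an even convex function of $k$. It is therefore largest at $k=\frac12\log K$, which proves \eqref{eq:twopoint}.

For \eqref{eq:centring}, fix $u$, $\kappa$ and the value of $\bar u$.
The probability vectors with this mean form a polytope, on which both sides are linear in $\pi$.
Each vertex has at most two non-zero entries.
If the corresponding values $u_j$ are all non-negative or all non-positive, then $u_j\spw\bar u\ge0$ for these $j$, and \eqref{eq:centring} holds because $\nu_K\ge1$.
Otherwise they are $a>0$ and $-b<0$, with probabilities $\alpha$ and $1-\alpha$.
Their deviations from the mean are $(1-\alpha)(a+b)$ and $-\alpha(a+b)$, so \eqref{eq:centring} follows from \eqref{eq:twopoint}. \qed

\subsection{Proof of Lemma~\ref{lem:nu}}

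(i) Since $|1-2\theta|<1$, the ratio in \eqref{eq:nu} tends to zero as $|x|\to\infty$, so its supremum is finite and attained.
For each $x$ the ratio is convex in $\theta$. Hence $\nu_K$ is convex, and in particular continuous.

(ii) Let $\psi_K(\theta)=(1-\theta)/\nu_K(\theta)$. For $\theta\ge\frac12$ we have $\psi_K(\theta)\le\frac12$.
For every $x$ we have $\liminf_{\theta\to0}\nu_K(\theta)\ge1+\tanh^2x$, so $\limsup_{\theta\to0}\psi_K(\theta)\le\frac12$.

Next, let $k=\frac12\log K$ and $\theta<\frac12$. It suffices to take $x\ge0$ in \eqref{eq:nu}, and then
\[
\frac{\sinh((1-2\theta)x+\theta k)}{\cosh x}\le\frac{e^{\theta(k-2x)}}{1+e^{-2x}}.
\]
If $x\ge1+k/2$, this is at most $e^{-2\theta}$. Otherwise it is at most $e^{\theta k}/(1+e^{-2-k})$, which is also at most $e^{-2\theta}$ for small $\theta$.
Thus $\nu_K(\theta)\le1+e^{-4\theta}<2(1-\theta)$ for small $\theta$, and $r^*(K)>\frac12$.
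By continuity the supremum is attained at some $\theta^*\in(0,\frac12)$, and $r^*(K)\le1-\theta^*<1$.

Finally, $\psi_K\le\psi_1$ by \eqref{eq:twopoint}, and taking $x=0$ shows that $\psi_K\to0$ uniformly on $[\theta_0,1)$ as $K\to\infty$, for each $\theta_0>0$.
Together with $\limsup_{\theta\to0}\psi_1(\theta)\le\frac12$, this gives $r^*(K)\to\frac12$.

(iii) We have $\nu_1(\frac12)=1$, which gives the claim for $r\le\frac12$. With $s=\sinh(x/2)$ and $s'=\sinh(x/3)$,
\[
\frac{\sinh(x/2)}{\cosh x}=\frac{s}{1+2s^2},\qquad \frac{\sinh(2x/3)}{\cosh x}=\frac{2s'}{1+4s'^2}.
\]
Hence $\nu_1(\frac14)=\frac98$ and $\nu_1(\frac16)=\frac54$, so $\frac23\nu_1(\theta)+\theta-1$ vanishes at $\frac16$ and at $\frac14$.
This function is strictly convex on $(0,\frac12)$, because there the supremum in \eqref{eq:nu} is attained at some $x\ne0$.
It is therefore negative on $(\frac16,\frac14)$ and positive to the right of $\frac14$. \qed

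\section{Upper Bounds}\label{app:upper}

In this appendix $p=1/\theta>2$, and $C$ denotes constants that depend only on $r,K,q_0,\theta$.

\subsection{Proof of Lemma~\ref{lem:dissipation}}

Both sides are linear in $\mathcal D_t$, so it suffices to treat one profile $(v,q,\rho)$. Let $\kappa_j=q_j/\bar q_j\in[1/K,1]$. For $s\in[0,1]$, put
\[
\xi_j(s)=\xi_j+s\Delta_j,\qquad
\pi_j(s)=\frac{v_j\xi_j(s)^{p\rho}}{\sum_kv_k\xi_k(s)^{p\rho}},\qquad
u_j(s)=\frac{\Delta_j}{\xi_j(s)}.
\]
The left side of \eqref{eq:dissipation} is $h(1)-h(0)$, where $h(s)=\sum_j\Delta_j\spw\kappa_j\pi_j(s)\xi_j(s)^{1-p}$.
Differentiating, and then using Lemma~\ref{lem:centring} and $\rho\le r$, we obtain
\[
\frac{dh}{ds}=\sum_j\kappa_j\pi_j\,u_j\spw\big[p\rho(u_j-\bar u)-(p-1)u_j\big]\le-p\varepsilon\sum_j\kappa_j\pi_j|u_j|^p.
\]
Hence $h(1)-h(0)\le-\varepsilon D/K$, where $D=\int_0^1\sum_j\pi_j(s)|u_j(s)|^p\,ds$.

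It remains to bound $D$ from below by its values at the endpoints. From now on $\pi_j$ means $\pi_j(0)$. Let
\[
N=\max\Big\{1,\Big(\sum_j\pi_jz_j^{p-1}\Big)^{1/(p-1)}\Big\},\qquad Z(s)=\sum_k\pi_k\Big(\frac{\xi_k(s)}{\xi_k}\Big)^{p\rho}.
\]
Admissibility gives $p\rho\le p-1$. Since $\xi_k(s)/\xi_k\le1+sz_k$, Minkowski's inequality gives $Z(s)\le(1+sN)^{p-1}$.
So for $s\le1/\max\{N,z_j\}$,
\[
\pi_j(s)|u_j(s)|^p=\frac{\pi_jz_j^p}{Z(s)}\Big(\frac{\xi_j(s)}{\xi_j}\Big)^{p\rho-p}\ge2^{1-2p}\pi_jz_j^p.
\]
Integrating, $D\ge2^{1-2p}\Sigma$, where $\Sigma=\sum_j\pi_jz_j^p/\max\{N,z_j\}$.
If $N=1$, then $\Sigma=\sum_j\pi_j\omega(z_j)$. If $N>1$, then
\[
\Sigma\ge\frac12\sum_{j:\,z_j\ge N/2}\pi_jz_j^{p-1}\ge\frac12(1-2^{1-p})N^{p-1}\ge\frac14\sum_j\pi_j\omega(z_j).
\]
As $\pi_j\ge y_j$, in both cases $D\ge2^{-1-2p}\sum_jy_j\omega(z_j)$.
Exchanging $\bd$ and $\bd'$ does not change $D$, so the same bound holds with $y_j'$ and $z_j'$. Averaging the two bounds proves the lemma. \qed

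\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:fake}}

We apply the notation of Lemma~\ref{lem:dissipation} to the current counts of the two worlds.
We shall use the Taylor bound
\begin{equation}\label{eq:taylor}
|b+e|^p\le|b|^p+p\,b\spw e+C\big(|b|^{p-2}e^2+|e|^p\big)\qquad(b,e\in\rr).
\end{equation}

\paragraph{From the distance to market shares.}
Let $V=\sum_j|\Delta_j|^p/\bar q_j$ and $S=\max\{\|\bd\|_1,\|\bd'\|_1\}$.
Since $|d_j-d_j'|\le p|\Delta_j|(d_j+d_j')^{1-\theta}$, H\"older's inequality gives
\[
\|\Bphi-\Bphi'\|_1\le\frac{2\|\bd-\bd'\|_1}{S}\le4p\Big(\frac VS\Big)^\theta.
\]
Every user buys with conditional probability at least $q_0/K$.
By a Chernoff bound, at time $T$ we have $S\ge q_0T/(2K)$ except with probability at most $e^{-q_0T/(8K)}$. Therefore
\begin{equation}\label{eq:convert}
\E\|\Bphi^T-\Bphi'^T\|_1\le C\,T^{-\theta}\big(1+\E V_T^\theta\big).
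\end{equation}

\paragraph{The strictly admissible case.}
By \eqref{eq:convert} and Jensen's inequality, it suffices to prove $\E V_T\le Cn$. We use a discrete version of $d^\theta$. Let
\[
a(d)=\theta\sum_{k=1}^{d-1}k^{\theta-1},\qquad \hat\Delta_j=a(d_j')-a(d_j),\qquad \hat V=\sum_j\frac{|\hat\Delta_j|^p}{\bar q_j}.
\]
If $d_j\le d_j'$, comparing the sum with an integral gives
\begin{equation}\label{eq:sumint}
0\le\Delta_j\le\hat\Delta_j\le\min\{2\Delta_j,\ \Delta_j+\xi_j^{1-p}\}.
\end{equation}
The symmetric statement holds if $d_j\ge d_j'$. In particular $V\le\hat V$.

Fix an item and omit its index. Let $X$ and $X'$ indicate that it is bought in the next round in the two worlds.
Then $\hat\Delta$ changes by $e=\theta(X'\xi'^{\,1-p}-X\xi^{1-p})$.
By \eqref{eq:taylor} and \eqref{eq:sumint}, the conditional expected change of $|\hat\Delta|^p$ is at most
\begin{equation}\label{eq:onestep}
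\hat\Delta\spw\big(y'\xi'^{\,1-p}-y\xi^{1-p}\big)
+Cy\Big(\frac{z^{p-2}}{d}+d^{1-p}\Big)+Cy'\Big(\frac{z'^{\,p-2}}{d'}+d'^{\,1-p}\Big).
\end{equation}
We now replace $\hat\Delta$ by $\Delta$ in the first term. By symmetry, assume $d\le d'$, so that $z'<1$.
By \eqref{eq:sumint}, the replacement costs at most
\[
y'\xi'^{\,1-p}\big(\hat\Delta^{p-1}-\Delta^{p-1}\big)\le Cy'z'^{\,p-2}\,\xi'^{-1}\xi^{1-p}.
\]
If $z'\le\frac12$, then $\xi\ge\xi'/2$, and this is at most $Cy'z'^{\,p-2}/d'$. If $z'>\frac12$, it is at most $Cy'd'^{\,-\theta}$, because $\xi\ge1$.

For every $\epsilon'>0$ there is a constant $C'$ such that, for all $d\ge1$ and $z\ge0$,
\begin{equation}\label{eq:young}
\frac{z^{p-2}}{d}+d^{1-p}+\mathbf 1_{\{z>1/2\}}\,d^{-\theta}\le\epsilon'\omega(z)+C'd^{-p/2}.
\end{equation}
For the first term, use Young's inequality with exponents $\frac{p}{p-2},\frac p2$ when $z\le1$, and with exponents $\frac{p-1}{p-2},p-1$ when $z>1$.
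Here and for the second term, note that $p-1\ge p/2$.
For the third term, $\omega(z)\ge2^{-p}$ when $z>\frac12$, and $d^{-\theta}$ is as small as we like outside a bounded range of $d$.

Divide \eqref{eq:onestep} by $\bar q_j$ and sum over the items.
Apply Lemma~\ref{lem:dissipation} to the main terms, and \eqref{eq:young} to all the others.
Since $\varepsilon>0$, we can choose $\epsilon'$ so small that the terms involving $\omega$ have a non-positive sum. We obtain
\[
\E\big[\hat V_{t}-\hat V_{t-1}\,\big|\,\text{past}\big]\le C\sum_j\big(y_jd_j^{-p/2}+y_j'd_j'^{\,-p/2}\big).
\]
In each world, item $j$ is bought at most once at each value of its count. Hence
\begin{equation}\label{eq:telescope}
\E\sum_{t\ge1}y_j(t,\bd^{t-1})\,(d_j^{t-1})^{-p/2}\le\sum_{k\ge1}k^{-p/2}<\infty.
\end{equation}
As $\hat V_0=0$, this gives $\E V_T\le\E\hat V_T\le Cn$.

\paragraph{Fake purchases.}
A fake purchase of an item with $d'<d$ decreases $|\hat\Delta|$.
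If $d'\ge d$, then $0\le\hat\Delta\le2\xi'$, and $\hat\Delta$ increases by $\theta\xi'^{\,1-p}\le\xi'$.
So $\hat\Delta^p$ increases by at most $p(3\xi')^{p-1}\theta\xi'^{\,1-p}=3^{p-1}$.
The estimates for genuine users, including \eqref{eq:telescope}, remain valid.
Thus $\E V_T\le C(n+F)$, and Corollary~\ref{cor:fake} follows from \eqref{eq:convert}.

\paragraph{The case $\varepsilon=0$.}
Here we work with $V$ itself. A purchase increases $\xi_j$ by $\theta\xi_j^{1-p}+O(d_j^{\theta-2})$.
By \eqref{eq:taylor} and Lemma~\ref{lem:dissipation}, the conditional expected change of $V$ is at most
\[
C\sum_jy_j\big(|\Delta_j|^{p-1}d_j^{\theta-2}+|\Delta_j|^{p-2}d_j^{2\theta-2}+d_j^{1-p}\big)
\le C(1+V)^{1-\theta}\sum_jy_jd_j^{2\theta-2},
\]
plus the same expression for the second world.
By concavity, the conditional expected change of $(1+V)^\theta$ is then at most $C\sum_j(y_jd_j^{2\theta-2}+y_j'd_j'^{\,2\theta-2})$.
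Since $2-2\theta>1$, the argument for \eqref{eq:telescope} gives $\E(1+V_T)^\theta\le Cn$. Now apply \eqref{eq:convert}. \qed

\section{Construction of the Amplifier}\label{app:amplifier}

\subsection{Proof of Lemma~\ref{lem:combine}}

We use P\'olya's theorem~\cite[Section~2.24]{HLP} in the following form.
If a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^N$ has non-negative coefficients for all large $N$.

Discard any $G_i$ that is zero. Multiplying each $G_i$ by a power of $z$ and a power of $1+z$,
we may assume that all are polynomials of the same degree $D$, with non-zero constant terms.
The hypothesis, applied to small and to large $z$, shows that some constant term and some leading coefficient are positive.
Hence the polynomials $g_i(x)=(1-x)^DG_i(x/(1-x))$ satisfy $\max_ig_i>0$ on the closed interval $[0,1]$.
It follows that $\sum_i\max\{g_i,0\}\,g_i>0$ on $[0,1]$.

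Let $B_i$ be the Bernstein polynomial of order $N_0$ of the function $\max\{g_i,0\}$.
By uniform convergence, $\sum_iB_ig_i>0$ on $[0,1]$ for large $N_0$.
The polynomials $\tilde W_i(z)=(1+z)^{N_0}B_i(z/(1+z))$ have non-negative coefficients, and $\sum_i\tilde W_iG_i$ is positive on $[0,\infty)$.
By P\'olya's theorem, we can take $W_i=(1+z)^N\tilde W_i$ for large $N$. \qed

\subsection{Proof of Proposition~\ref{prop:amplifier}}

All leads in this proof follow \eqref{eq:lead}. They are non-negative and never decrease.
Given a step $\eta>0$, we describe a collection of pairs by a Laurent polynomial:
a pair of mass $x$ whose level is known to be at least $e^{k\eta}$ contributes $xz^k$.
The value at $z=1$ is the total mass, and the value at $z=e^\eta$ is a lower bound on the total lead.

\paragraph{Step 1: moves.}
A \emph{template} consists of contest parameters $\alpha,q_1,q_2$ and two numbers $u_1,u_2>0$. Put
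\[
f_1=q_1\alpha,\qquad f_2=q_2(1-\alpha),\qquad \beta_1=r(1-\alpha)(u_1+u_2),\qquad \beta_2=r\alpha(u_1+u_2),
\]
\[
Q(p)=\sum_{a=1}^2f_au_a^{p-1}\big(p\beta_a-(p-1)u_a\big).
\]
Call the template \emph{regular} if $\beta_a\ne u_a$ and $\log u_a$ is rational, for $a=1,2$.
We let $\eta\to0$ along the values $1/N!$. For a regular template and small $\eta$, we then have $u_a=e^{k_a\eta}$ with integers $k_a$.
Let $k_a'=k_a+\operatorname{sgn}(\beta_a-u_a)$ and $u_a'=e^{k_a'\eta}$.
For small $\eta$, the number $u_a'$ lies strictly between $u_a$ and $e^{-\eta}\beta_a$. So there is a unique $m_a>0$ with
\begin{equation}\label{eq:mass}
m_au_a+f_ae^{-\eta}\beta_a=(m_a+f_a)u_a'.
\end{equation}

Take two disjoint groups of pairs, where group $a$ has total mass $m_a$ and all its levels are at least $u_a$. Let $x_j^0$ denote their masses.
For each $j$ in group~1 and each $k$ in group~2, run the contest between $j$ and $k$ for time $x_j^0x_k^0/(m_1m_2)$.
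This multiplies every mass in group $a$ by $1+f_a/m_a$.

We claim that all levels in group $a$ end at $u_a'$ or above. For $j$ in group $a$, let
\[
\underline\delta_j=x_j^0u_a+(x_j-x_j^0)e^{-\eta}\beta_a.
\]
By \eqref{eq:mass}, the ratio $\underline\delta_j/x_j$ moves monotonically from $u_a$ to $u_a'$, so it always remains at least $e^{-\eta}u_a$.
Hence $\underline\delta$ is a subsolution of \eqref{eq:lead}.
That system has non-negative coefficients, so $\delta\ge\underline\delta$ throughout, and the claim follows.

We call this procedure a \emph{move}. It consumes $I$ and produces $O$, where
\[
I(z)=\sum_am_az^{k_a},\qquad O(z)=\sum_a(m_a+f_a)z^{k_a'}.
\]
Rescaling masses and durations, and using the linearity of \eqref{eq:lead} in the leads,
we can also consume $wz^kI$ and produce $wz^kO$, for any $w>0$ and any integer $k$.
By \eqref{eq:mass}, as $\eta\to0$,
\begin{equation}\label{eq:limit}
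(O-I)(e^{p\eta})=\sum_af_a\Big[u_a'^{\,p}+(e^{-\eta}\beta_a-u_a')\frac{u_a'^{\,p}-u_a^p}{u_a'-u_a}\Big]\longrightarrow Q(p),
\end{equation}
uniformly for $p$ in bounded sets.

\paragraph{Step 2: three special moves.}
The \emph{idle move} leaves a single group unchanged, and has $I=O=1$.

The \emph{even move} has $u_1=u_2=q_1=q_2=1$ and $\alpha=\frac12$. Here $\beta_a=r<1$, so $I=2m_1$ and $O=(2m_1+1)z^{-1}$. Thus
\begin{equation}\label{eq:even}
O-I\ge z^{-1}\qquad\text{for }0<z\le1.
\end{equation}
Its template has $Q(p)=1-p(1-r)$, which is positive on $[0,1]$.

The \emph{raising move} is used only in case (a), where $r>\frac12$.
Take $q_1=q_2=u_2=1$, and take $u_1\in(1,\frac r{1-r})$ with rational logarithm. Choose $\alpha$ so small that $\beta_1>u_1$ and $\beta_2<1$.
For $z=e^{p\eta}\ge1$, the inequality $1-z^{-1}\le z-1$ gives
\[
O-I\ge f_1z^{k_1+1}+(z-1)(m_1u_1^p-m_2).
\]
By \eqref{eq:mass}, each $\eta m_a$ has a positive finite limit as $\eta\to0$, so $m_2/m_1$ stays bounded.
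Hence there is $P>1$, independent of small $\eta$, such that
\begin{equation}\label{eq:raise}
O-I\ge f_1z^{k_1+1}\qquad\text{for }z\ge e^{P\eta}.
\end{equation}

\paragraph{Step 3: a combination that replaces its inputs.}
In case (a), keep this $P$. In case (b), choose $P$ with $\gamma<1/P<1-\chi$.
In case (b) we have $\gamma<\frac12$, so by Lemma~\ref{lem:nu}(i) no $\theta\in(\gamma,1)$ is admissible.
In case (a) no $\theta$ is admissible at all. So in both cases $r\nu_K(1/p)>1-1/p$ for all $p\in(1,P]$.
By \eqref{eq:twopoint}, for each such $p$ some template has $Q(p)>0$. A small perturbation makes that template regular.
The even template covers $p\in[0,1]$.

By compactness, finitely many regular templates cover all of $[0,P]$. Index their moves, together with the special moves, by $i$.
By \eqref{eq:limit}, we can fix $\eta$ so small that, with $\lambda=e^{P\eta}$,
\begin{equation}\label{eq:middle}
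\max_i\,(O_i-I_i)(z)>0\qquad\text{for }1\le z\le\lambda.
\end{equation}
In case (b) we also require $(\lambda e^{-\eta}-1)/(\lambda-1)>\chi$. This holds for small $\eta$, since the left side tends to $1-1/P$.

For $h\in(0,1)$, let
\[
R(z)=\begin{cases}1+hz&\text{in case (a)},\\ 1-h+h\lambda/z&\text{in case (b)},\end{cases}
\qquad\text{and}\qquad G_i=O_i-RI_i.
\]
We claim that $\max_iG_i>0$ on $(0,\infty)$ when $h$ is small.
\begin{itemize}[leftmargin=*]
\item On $(0,1]$ we have $R-1\le h\lambda/z$. The even move has constant $I$, so it works by \eqref{eq:even}.
\item On $[1,\lambda]$ the claim follows from \eqref{eq:middle} and compactness.
\item On $(\lambda,\infty)$ in case (a), the raising move has $(R-1)I\le h(m_1+m_2)z^{k_1+1}$, so it works by \eqref{eq:raise}.
In case (b) the idle move works, because $R<1$ there.
\end{itemize}
Fix such an $h$, and take the $W_i$ given by Lemma~\ref{lem:combine}.
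Then $\bar I=\sum_iW_iI_i$ and $\bar O=\sum_iW_iO_i$ satisfy
\begin{equation}\label{eq:replace}
\bar O\ge R\bar I\qquad\text{coefficient by coefficient}.
\end{equation}
Multiplying all $W_i$ by one monomial with a positive coefficient, we may assume that $\bar I(1)=1$ and that all levels occurring in $\bar I$ are at most $r/6$.

Note that $R(1)>1$, and let $\chi_0=\log R(e^\eta)/\log R(1)$. In case (a) we have $\chi_0>1$, and we choose any $\chi\in(1,\chi_0)$.
In case (b), concavity of $x\mapsto\log(1+hx)$ gives $\chi_0\ge(\lambda e^{-\eta}-1)/(\lambda-1)>\chi$.

\paragraph{Step 4: iteration with finitely many pairs.}
Fix an integer $L$. In round $\ell=0,\dots,L-1$, for every $i$ and every term $wz^k$ of $R^\ell W_i$, perform move $i$ scaled by $wz^k$.
This round consumes $R^\ell\bar I$ and produces $R^\ell\bar O$.
Since $R$ has non-negative coefficients, \eqref{eq:replace} shows that the product contains $R^{\ell+1}\bar I$.

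A pair cannot be divided between two groups, so we make all divisions in advance.
First regard mass as divisible. Before each round, distribute the mass at each level, in fixed proportions, among the groups that need it, and retire the surplus.
After the last round, retain $R^L\bar I$ in the same way.
An \emph{itinerary} lists the initial level, the group joined in each round until retirement, and whether the mass is finally retained. There are finitely many itineraries.
Give each of them its own pair, called a \emph{worker}. Its mass before round $0$ is the mass of its initial level in $\bar I$, times the product of the proportions along its itinerary.
Omit workers of zero mass.
A move multiplies all masses within a group by the same factor, so by induction on the rounds every group has exactly its required total mass.
The retained workers end with total mass $X=R(1)^L$ and total lead at least $R(e^\eta)^L\bar I(e^\eta)$.

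\paragraph{Step 5: input and output.}
All contests in this step have $\alpha=\frac12$ and $q_1=q_2=1$.

Start each worker at half of the mass $m$ that it needs before round $0$, and let it contest with the input until its mass is $m$.
In total the input gains mass $\frac12$, so its level remains at least $\frac23$.
By \eqref{eq:lead}, the worker gains lead at least $\frac r2\cdot\frac23\cdot\frac m2$. Its level is then at least $r/6$, as Step~4 requires.

Start the output at mass $X$. After Step~4, let each retained worker contest with the output until the worker's mass has doubled.
A worker that begins this contest with mass $x$ and lead $\delta$ keeps level at least $\delta/(2x)$, while the output gains mass $x$.
So the output gains lead at least $r\delta/4$.
It ends with mass $\Lambda=2R(1)^L$ and with lead at least $\frac r4\bar I(e^\eta)R(1)^{\chi_0L}$.
Since $\chi_0>\chi$, this lead exceeds $\Lambda^\chi$ for large $L$. \qed

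\section{From the Amplifier to the Stochastic Market}\label{app:lower}

Fix an amplifier from case (a) or (b) of Proposition~\ref{prop:amplifier}. The constants in this appendix may depend on it.

\subsection{A Periodic Plan}

Take $H$ disjoint copies of the set of its non-input pairs, and call them \emph{banks}.
For each $i\in\mathbb Z$, stage $i$ runs the amplifier on bank $i\bmod H$, with masses and durations multiplied by $\Lambda^i$.
Its input is the output of stage $i-1$, which has the required mass $\Lambda^i$.
The stage begins by topping up its bank to the required initial masses.
This is possible for a large fixed $H$, because those masses are of order $\Lambda^i$, while the masses left by the previous use of the bank are $O(\Lambda^{i-H})$.

The durations of the stages form a geometric sequence, so we can choose the origin of time so that stage $i$ starts at time $\tau\Lambda^i$, for some $\tau>0$.
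With $\Theta=\Lambda^H$, the resulting plan satisfies
\[
x_j(\Theta t)=\Theta x_j(t),\qquad \by(\Theta t,\Theta\bd)=\by(t,\bd).
\]
We call $H$ consecutive stages a \emph{period}.
Let $\Phi$ be the mean-field flow from time $\tau$ to time $\Theta\tau$, followed by division by $\Theta$.
It is smooth on the positive orthant, and it fixes the vector $\bx^*$ with entries $x^*_{j^\pm}=x_j(\tau)$.
Let $\bJ$ be its Jacobian at $\bx^*$, and let $\mu$ be the spectral radius of $\bJ$.

Let $\be$ be the vector with entry $s$ at item $j^s$, and put $A_k=\be^\top\bJ^k\be$.
Since \eqref{eq:linear} has non-negative coefficients, $A_k$ is the sum of the absolute values of the entries of $\bJ^k$. In particular,
\[
\|\bJ^k\bw\|_1\le A_k\|\bw\|_\infty\qquad\text{for all }\bw.
\]
Rescaling masses and durations together does not change the linear map that a plan induces on leads.
So each stage multiplies the lead handed to the next stage by at least $\Lambda^\chi$. Therefore
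\begin{equation}\label{eq:growth}
A_k\ge\Theta^{(\chi-1)k},\qquad \mu\ge\Theta^{\chi-1}>\Theta^{-1/2}.
\end{equation}
In case (a) this gives $\mu>1$.
In case (b), apply Lemma~\ref{lem:dissipation} with $\theta=\theta^*$. It shows that $\sum_j|d_j'^{\,\theta}-d_j^\theta|^p$ does not increase along the mean-field flow.
So $\Phi$ is a $\Theta^{-\theta}$-contraction in the coordinates $d_j^\theta$ with the $\ell^p$ norm, and $\mu<1$.

By the Jordan form, $A_k$ is within constant factors of $(k+1)^m\mu^k$, for some integer $m\ge0$.
Fix $\sigma$ with $\Theta^{-1/2}<\sigma<\min\{\mu,1\}$, and let $\bar A_k=\max_{i\le k}A_i$.
Since $\sigma<\mu$ and $\mu\ne1$, summing geometric series gives a constant $C_1$ such that for all $k$,
\begin{equation}\label{eq:conv}
\sum_{i<k}A_{k-1-i}\,\sigma^i\le C_1A_k,\qquad \sum_{i<k}A_{k-1-i}\,A_i^2\le C_1A_k\bar A_k.
\end{equation}

\subsection{Amplification of Sampling Noise}

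For a large number $M$ and an integer $k\ge0$, consider the following finite schedule.
In a warm-up, each of $\lfloor M\|\bx^*\|_1\rfloor$ users sees a single item, drawn with probabilities proportional to $\bx^*$, and buys it.
The schedule then follows the periodic plan, with masses and durations multiplied by $M$, for $k$ periods from stage $0$.
The total number of users is within constant factors of $M\Theta^k$.

\boxlem{\label{lem:noise}
There are constants $c,\epsilon_0>0$ such that, if $M$ is large enough and $\bar A_k\le\epsilon_0\sqrt M$, the final counts satisfy
\[
\E|\be^\top\bd|\ge c\sqrt M\,\Theta^kA_k.
\]
The same constants work if a fixed finite schedule is run before the warm-up. The required size of $M$ may then depend on that schedule.}

\begin{proof}
Let $\bX_i$ be the vector of counts after $i$ periods, divided by $M\Theta^i$.
Write $\bw_i=\bX_i-\bx^*$ and $\Bzeta_i=\bX_{i+1}-\Phi(\bX_i)$.

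We first bound $\Bzeta_i$ by the usual fluid approximation argument~\cite{Kurtz}.
Suppose that $\bX_i\ge\bx^*/2$, and divide both time and counts in the next period by $M\Theta^i$.
Counts never decrease, so the rescaled process stays in $\{\bd\ge\bx^*/2\}$.
On this set the drift is bounded, uniformly Lipschitz in $\bd$, and Lipschitz in time on each of finitely many intervals.
Time discretisation therefore contributes $O((M\Theta^i)^{-1})$.
The martingale part has $O(M\Theta^i)$ increments of size $O((M\Theta^i)^{-1})$, so by Doob's inequality its expected maximum is $O((M\Theta^i)^{-1/2})$.
Gronwall's inequality now gives
\[
\E\big[\|\Bzeta_i\|_1\,\big|\,\text{past}\big]\le C(M\Theta^i)^{-1/2}\qquad\text{whenever }\bX_i\ge\bx^*/2.
\]
Since $\sigma>\Theta^{-1/2}$, Markov's inequality and a union bound give a constant $C_2$ with the following property.
Conditionally on the warm-up, with probability at least $\frac12$,
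\begin{equation}\label{eq:quiet}
\|\Bzeta_i\|_1\le C_2\sigma^iM^{-1/2}\qquad\text{for every $i<k$ with }\bX_i\ge\bx^*/2.
\end{equation}

Let $B=C_1C_2+3$. By the multinomial central limit theorem, $\sqrt M\bw_0$ converges in law, as $M\to\infty$,
to a Gaussian vector whose support is the hyperplane of vectors with sum zero.
The initial counts, and any fixed schedule run before the warm-up, do not affect this limit.
The hyperplane contains $B\be$. So for large $M$, the event
\begin{equation}\label{eq:seed}
\|\sqrt M\bw_0-B\be\|_\infty\le1
\end{equation}
has probability at least a positive constant.

Assume \eqref{eq:quiet} and \eqref{eq:seed}. We show by induction that, for a small enough constant $\epsilon_0$,
\begin{equation}\label{eq:track}
\|\sqrt M\bw_i-B\bJ^i\be\|_1\le(B-1)A_i\qquad(0\le i\le k).
\end{equation}
Suppose that this holds for all $\ell<i$. Then $\|\bw_\ell\|_1\le2BA_\ell M^{-1/2}\le2B\epsilon_0$.
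For small $\epsilon_0$ it follows that $\bX_\ell\ge\bx^*/2$, and that $\bw_{\ell+1}=\bJ\bw_\ell+\Bzeta_\ell+O(\|\bw_\ell\|_1^2)$. Hence
\[
\sqrt M\bw_i-B\bJ^i\be=\bJ^i(\sqrt M\bw_0-B\be)+\sqrt M\sum_{\ell<i}\bJ^{\,i-1-\ell}\big(\Bzeta_\ell+O(\|\bw_\ell\|_1^2)\big).
\]
By \eqref{eq:conv}, the $\ell^1$ norm of the right side is at most $(1+C_1C_2+CB^2C_1\epsilon_0)A_i$.
This is at most $(B-1)A_i$ for small $\epsilon_0$, which proves \eqref{eq:track}.

Taking the inner product with $\be$ at $i=k$ gives $\sqrt M\,\be^\top\bw_k\ge BA_k-(B-1)A_k=A_k$.
Since $\be^\top\bx^*=0$, the final counts satisfy $\be^\top\bd\ge\sqrt M\,\Theta^kA_k$ with probability at least a positive constant.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold}(ii) and Theorem~\ref{thm:rate}}

We add one spare item, at which $\be$ has entry $0$.
A schedule can then be padded to any greater length, without changing $\be^\top\bd$, by users who see only the spare item.
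All our schedules are invariant under exchanging every $j^+$ with $j^-$ simultaneously, so $\E[\be^\top\Bphi'^T]=0$.
By Jensen's inequality and the independence of the two worlds,
\begin{equation}\label{eq:symmetry}
U_T\ge\E|\be^\top(\Bphi^T-\Bphi'^T)|\ge\E|\be^\top\Bphi^T|\ge\frac{\E|\be^\top\bd^T|}{n+T}.
\end{equation}

\paragraph{Theorem~\ref{thm:threshold}(ii).}
Use case (a), and let $M=(\bar A_k/\epsilon_0)^2$.
Since $\mu>1$, we have $M\to\infty$ as $k\to\infty$, and $\bar A_k\le CA_k$.
Lemma~\ref{lem:noise} gives $\E|\be^\top\bd|\ge cM\Theta^k$ at the end of a schedule whose length $T_k$ is of order $M\Theta^k$.
By \eqref{eq:symmetry}, its unpredictability is at least a positive constant for all large $k$.
The lengths $T_k$ tend to infinity and the ratios $T_{k+1}/T_k$ are bounded, so padding gives $\liminf_TU^*(n,T)>0$.

To obtain a single infinite schedule, run such finite schedules one after another.
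Choose each $k$ so large that Lemma~\ref{lem:noise} applies after all the previous ones, and that $T_k$ exceeds their total length.
At the end of each of them, $U_T$ is at least the same positive constant. Hence $\limsup_TU_T>0$. \qed

\paragraph{Theorem~\ref{thm:rate}.}
As $T\ge n$, we may assume that $\epsilon$ is small.
Since $r<r^*(K)$, the number $\theta^*$ is strictly admissible, and so $\theta^*<\gamma$.
By convexity, every $\theta\in[\theta^*,\gamma)$ is strictly admissible.
The upper bound follows from Theorem~\ref{thm:upper} with $\theta=\gamma-\epsilon$.

For the lower bound, suppose first that $\gamma<\frac12$. Use case (b) with $\chi=1-\gamma-\epsilon$.
Since $\mu<1$, the sequence $\bar A_k$ is bounded, so one fixed large $M$ works in Lemma~\ref{lem:noise} for all $k$.
By \eqref{eq:growth} and padding, there is a fixed number $n_0$ of items on which, for every large $T'$, some schedule of length $T'$ has
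\begin{equation}\label{eq:block}
\E|\be^\top\bd^{T'}|\ge c\,T'^{\chi}.
\end{equation}
If $\gamma=\frac12$, use instead a single pair and only top-ups.
Then $\be^\top\bd^t$ is a simple random walk, so \eqref{eq:block} holds with $\chi=\frac12$ and $n_0=2$.

Given $n\ge n_0$ and $T\ge Cn$, form $\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ items.
Divide the $T$ users as evenly as possible among the blocks, and run a schedule satisfying \eqref{eq:block} on each block in turn.
The symmetry used in \eqref{eq:symmetry} holds for each block separately, and the contributions of the blocks to the $\ell^1$ distance add. Therefore
\[
U_T\ge\frac{c\,n\,(T/n)^{\chi}}{n+T}\ge\frac c2\Big(\frac nT\Big)^{1-\chi}\ge\frac c2\Big(\frac nT\Big)^{\gamma+\epsilon}.
\]
This completes the proof. \qed

\end{document}
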